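# Dueling-Choice Bandits with an Exact Judge: Minimax Rates against Random Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The dueling-choice algorithm of Xu, Joshi, Singh and Dubrawski compares each chosen point with a uniformly random opponent. Its guarantee needs the win rate to track the objective, which holds for a Bradley–Terry judge but fails for a judge who is always right. We determine what such an exact judge allows. For a Matérn kernel of smoothness $\nu>1$ on $[0,1]^d$, $d\ge2$, the minimax simple regret after $n$ duels is $\tilde\Theta(n^{-\min\{2/d,\ \nu/(\nu+d-1)\}})$. For the squared exponential kernel with $d\ge3$ it is $\tilde\Theta(n^{-2/d})$, so from dimension five on, an exact judge is polynomially *worse* than a noisy one. Direct queries remove the obstruction: with $\tilde O(\epsilon^{-2})$ of them, the number of duels needed for Matérn regret $\epsilon$ is $\tilde\Theta(\epsilon^{-1-(d-1)/\nu})$. In a range of $(d,\nu)$, the two oracles together therefore have a polynomially better minimax rate than either alone, even when comparisons are unbiased and cost as much as direct queries.

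## 1 Introduction

In dueling-choice optimization [20], a learner maximizes an unknown function $f$ using noisy evaluations and pairwise comparisons. The algorithm COMP-GP-UCB of [20] picks only one point of each comparison and draws the other uniformly at random. The outcome estimates the Borda function $f_r(x)=\Pr[x\succ X]$. Assumption 2 of [20] requires the suboptimality gaps of $f_r$ and of the judge's utility to agree up to constant factors.

This assumption excludes the most reliable judge. If the better point always wins, then $f_r(x)$ is the quantile of $f(x)$. Near a nondegenerate interior maximum, its gap scales as $(f^*-f(x))^{d/2}$. We ask whether this is only a gap in the analysis. *Can an exact judge make duels against random opponents less useful, and if so, can direct queries repair them?*

Both answers are yes, and a small example shows why. The functions $-(\sum_ix_i)^2$ and $-(\sum_ix_i-t)^2$ have different maximizers on the cube. Yet they decide every duel in the same way unless both points lie in a corner of volume $O(t^d)$. Random opponents miss that corner when $t\ll n^{-1/d}$, which forces regret of order $n^{-2/d}$. A noisy judge reveals the size of value differences elsewhere in the cube, and so does a direct query.

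**Related Work.** Random opponents are used in [20, 15], under regularity conditions on the Borda function. When both points are chosen, near-optimal nonparametric rates are known for Bradley–Terry feedback [11] and for batched comparisons [5]. Comparisons are also well studied in local and convex optimization [10, 16]. Ordinal methods for global optimization include learning a ranking rule [14] and classifying sublevel sets [8]. In our protocol the natural baseline is pure random search, whose worst-case regret on the cube is of order $n^{-1/d}$. We know of no earlier minimax rate for this protocol.

The closest idea is that of Xu, Balakrishnan, Singh and Dubrawski [19], who calibrate a ranking with a dimension-free number of labels. They treat mean squared regression error at Hölder smoothness at most one, whereas our phenomena need smoothness above two. Fageot et al. [7] combine ratings and comparisons to score items. It is known from one-bit matrix completion that noise can make binary data more informative [6]. The exponent $\nu/(\nu+d-1)$ is classical in boundary estimation [12].

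**Our Contributions.**

- We find the minimax regret of exact duels up to logarithms, for every Matérn smoothness $\nu>1$ and every $d\ge2$. It improves polynomially on random search, but the exponent saturates at $2/d$.
- We show that $\tilde O(\epsilon^{-2})$ direct queries remove the saturation, and that the resulting number of duels is optimal up to logarithms.
- We deduce a worst-case advantage for having both oracles. It needs no favorable instance and no difference in cost. By contrast, [20] uses no direct queries when comparisons are unbiased.

## 2 Background and Problem Setup

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Write $f^*=\max f$ and $\Delta(x)=f^*-f(x)$, and fix a maximizer $x^*$. A direct query at $x$ returns $f(x)$ plus independent 1-sub-Gaussian noise. Our lower bounds use standard Gaussian noise.

**Duels.** The learner picks $x$, and then an opponent $X$ is drawn uniformly from $\mathcal X$. The learner sees $X$ and which point has the larger value of a measurable function $f_c$. A fair coin breaks ties. As in Assumption 1 of [20], we allow a known bias $\zeta\in[0,1]$:
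$$|(f_c^*-f_c(x))-\Delta(x)|\le\zeta\quad\text{for all }x.$$
Hence $f_c(x)\ge f_c(y)$ implies $f(x)\ge f(y)-2\zeta$. The main case is $\zeta=0$.

**Smoothness Assumptions.** The function $f$ lies in the ball $\mathcal F$ of radius $B$ in the RKHS of a Matérn kernel with $\nu>1$, or of a squared exponential (SE) kernel. Put
$$\beta=\min\Big\{2,\frac{d\nu}{\nu+d-1}\Big\},\qquad k=\lfloor\nu\rfloor .$$
Then $1<\beta<\min\{\nu,d\}$. The Matérn space is the Sobolev space $H^{\nu+d/2}$, which embeds in the Hölder–Zygmund space of order $\nu$ [18]. So there is a constant $L$ such that every $g\in\mathcal F$ satisfies the following.

- **(S1)** We have $|g|\le L$, $\|\nabla g\|\le L$, and $|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\le L\|y-x\|^\beta$.
- **(S2)** On each cube $Q\subseteq\mathcal X$ of side $\rho$, some polynomial $g_Q$ of degree at most $k$ satisfies $|g-g_Q|\le L\rho^\nu$.

An SE ball lies in a Matérn ball of every smoothness. All cubes are axis-parallel, and "dyadic" means an integer power of two. Constants may depend on $d$, $B$ and the kernel.

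**Budgets and Regrets.** Consider algorithms that use at most $n$ duels and $m$ direct queries and then output $\hat x$. Let $R(n,m)$ be the infimum of those $\epsilon$ for which some such algorithm has $\Delta(\hat x)\le\epsilon$ with probability at least $3/4$ on every instance. This is the optimizer-error criterion mentioned in [20]. The main criterion there credits the best point ever queried, whether or not the learner can identify it. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 3 Algorithm and Analysis

Both algorithms take a small target accuracy $\epsilon\ge\zeta$. Section 3.1 gives their common subroutines, Sections 3.2 and 3.3 give the algorithms, and Section 3.4 states the guarantees.

### 3.1 The Polynomial Back End

Each algorithm fixes a volume $v$. A *batch* consists of $\lceil Cv^{-1}\log(1/v)\rceil$ duels, for a large constant $C$. A batch at an *anchor* $a$ uses $a$ in all its duels.

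**Random search.** $\mathrm{Climb}(W)$ starts at a point of $W$ and plays one batch. It moves to any opponent in $W$ that beats the current point, and returns the final point. $\mathrm{Descend}(W)$ moves instead to opponents in $W$ that lose.

**Fitting level sets.** Let $K$ be a constant, fixed in Appendix A.2, and put $t_j=(j+1)/(K+1)$ for $0\le j\le K$. The routine $\mathrm{Fit}$ takes anchors $a_0,\dots,a_K$, numbers $\ell_0,\dots,\ell_K$ called *levels*, and a dyadic side $\rho$. It plays one batch at each anchor.

For a cube $Q$, let $\mathcal P(Q)$ consist of the polynomials $P$ of degree at most $K$ such that, for each $j$ and each opponent $X\in Q$ of $a_j$,
$$P(X)\ge\ell_j-\eta\ \text{ if $X$ won},\qquad P(X)\le\ell_j+\eta\ \text{ if $X$ lost}.$$
Here $\eta$ is a constant multiple of $\epsilon$. Fit partitions $\mathcal X$ into cubes $Q$ of side $\rho$. It returns a point that maximizes $\inf_{P\in\mathcal P(Q)}P(x)$ to within $\epsilon$, over all these $Q$ and all $x\in Q$. If this is undefined, it returns any point.

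Every batch scatters opponents over all the cubes. A bounded number of anchors can therefore serve the whole domain.

### 3.2 Optimization with Direct Queries

**Algorithm 1.** Let $h$ be the largest dyadic number with $h^\nu\le\epsilon$, and let $v=\epsilon h^{d-1}$. An estimate $\hat f(x)$ averages $O(\epsilon^{-2}\log(1/\epsilon))$ direct queries, so its error exceeds $\epsilon$ with probability at most $\epsilon$.

1. Set $z^+=\mathrm{Climb}(\mathcal X)$, $z^-=\mathrm{Descend}(\mathcal X)$ and $\mathcal L=\{z^+\}$.
2. For each $w\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ up to $2L$, set $\ell_j=\hat f(z^+)-t_jw$. Find $a_j$ by bisecting the segment $[z^+,z^-]$ down to length $\epsilon$. At each step, the midpoint replaces the endpoint on the $z^+$ side if its estimate is at least $\ell_j$, and the other endpoint otherwise. Add the output of Fit with side $h$ to $\mathcal L$.
3. Return the point of $\mathcal L$ with the largest estimate.

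### 3.3 Optimization with Duels Alone

Without direct queries, the values of the anchors are unknown. We place the anchors on a short, steep segment and use position along that segment in place of value.

Increase $\epsilon$ by a bounded factor so that $r=\epsilon^{1/\beta}$ is dyadic. Set
$$v=(r/8)^d,\qquad N=(2/r)^d,\qquad A=\lceil200(d+1)\log(1/r)\rceil,$$
and let a batch have at least $500AN$ duels. For $y$ in the grid $\mathcal G=(r\mathbb Z)^d\cap\mathcal X$, put $\Pi_y=\{x\in\mathcal X:\|x-y\|_\infty\le r/2\}$. Let $T_\rho x=x+\rho(o-x)$, where $o$ is the center of $\mathcal X$.

**Algorithm 2.**

1. Set $\mathcal L=\{\mathrm{Climb}(\mathcal X)\}$.
2. For each $y\in\mathcal G$, draw $\xi_y$ uniformly from $\Pi_y$. Play $\xi_y$ until it loses or has played $N$ duels, and let $s_y$ be the number played. Abort if $\sum_ys_y>CN\log N$. Then play each $y$ in $As_y$ duels. Let $U_s$ be the set of $y$ that never lost and have $s_y\ge s$.
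3. For each dyadic $s\in[1,N]$ with $U_s\ne\emptyset$ and each dyadic $\rho\in[r,1/2]$, set $z''=\mathrm{Descend}(\bigcup_{y\in U_s}T_\rho\Pi_y)$. Choose $z\in U_s$ with $z''\in T_\rho\Pi_z$. For each dyadic $\mu\in[\epsilon,1]$, run Fit with side $\rho$ and
$$a_j=z+t_j\mu(z''-z),\qquad \ell_j=-t_j\epsilon(\rho/r)^d,$$
and add its output to $\mathcal L$.
4. For each $a\in\mathcal L$, play a batch at $a$ and at every point $a\pm t_j\mu e_i$ in $\mathcal X$. Here $e_i$ ranges over the coordinate vectors, and $\mu\in[\epsilon,1]$ is dyadic.
5. Say that $g$ *agrees* with a duel if $g(\text{winner})\ge g(\text{loser})-2\epsilon$. Let $\mathcal V$ be the set of $g\in\mathcal F$ that agree with all duels of Step 4. Let $D$ be a large constant multiple of $\epsilon$. Write $a\to b$ if no $g\in\mathcal V$ has both $g(b)\ge\max g-2D$ and $g(b)\ge g(a)+D$. Return a point of $\mathcal L$ that reaches every other point of $\mathcal L$ in at most two arrows, if there is one.

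Step 2 adapts the play-until-failure rule for infinitely many arms [2]. The two-arrow rule of Step 5 is used for imprecise comparisons in [1].

### 3.4 Theoretical Analysis

We begin with duels alone.

**Theorem 1.** *For the Matérn kernel with $\nu>1$,*
$$R(n,0)=\tilde\Theta\big(\zeta+n^{-2/d}+n^{-\nu/(\nu+d-1)}\big).$$
*For the SE kernel with $d\ge3$, $R(n,0)=\tilde\Theta(\zeta+n^{-2/d})$. Algorithm 2 attains both rates.*

Direct queries remove the term $n^{-2/d}$.

**Theorem 2.** *For the Matérn kernel with $\nu>1$, Algorithm 1 has regret $O(\epsilon)$ with probability at least $3/4$. It uses $O(\epsilon^{-1-(d-1)/\nu}\log^2(1/\epsilon))$ duels and $O(\epsilon^{-2}\log^3(1/\epsilon))$ direct queries.*

**Theorem 3.** *Let $n\ge1$ and $m\ge0$, with negative powers of $0$ read as $\infty$. Even when $f_c=f$:*

*(a) for both kernels, $R(n,m)\ge c\,n^{-1/d}\min\{n^{-1/d},m^{-1/2}\}$;*

*(b) for the Matérn kernel, $R(n,m)\ge c\min\{n^{-\nu/(\nu+d-1)},m^{-\nu/(2\nu+d-1)}\}$.*

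Direct queries alone have regret $R(0,n)=\Omega(n^{-\nu/(2\nu+d)})$ [4]. Combining these results gives the following.

**Corollary 4.** *Let $\zeta=0$, $d\ge5$ and $\frac{2(d-1)}{d-2}<\nu\le d-1$. Then $R(n,n)=\tilde\Theta(n^{-\nu/(\nu+d-1)})$, which is polynomially smaller than both $R(n,0)$ and $R(0,n)$.*

**Remarks.**

1. For $d=8$ and $\nu=7$, the regret exponent is $1/4$ with duels, at most $7/22$ with direct queries, and $1/2$ with both. A fixed cost ratio changes none of these.
2. By Theorem 3(b), the duel count in Theorem 2 is optimal up to logarithms, unless one makes $\Omega(\epsilon^{-2-(d-1)/\nu})$ direct queries. By Theorem 3(a), getting below $c\epsilon^{-d/2}$ duels takes $\Omega(1/\epsilon)$ direct queries.
3. Saturation also occurs with interior maximizers. A variant of Theorem 3(a) gives regret $\Omega(n^{-4/d})$ for duels alone in that case.

*Proof Sketch.* A polynomial on a cube is determined, stably, by $K+1$ well-separated level sets and their values (Lemma 6). Algorithm 1 obtains the values from direct queries.

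For Algorithm 2, suppose first that the gradient at $x^*$ is small. Then the near-optimal set is large enough for random search. Otherwise Steps 2 and 3 find a steep segment near the top level. A monotone polynomial change of scale makes $f$ nearly linear along it (Lemma 5), so the anchors have known values in the new scale. Finally, no two functions that agree with the data can each make a different candidate nearly optimal and clearly better than the other (Lemma 7). Full proofs are in the appendix. ∎

### 3.5 Comparison with COMP-GP-UCB

Our lower bounds apply to every algorithm that uses random opponents, including COMP-GP-UCB. Our upper bounds also use the opponent's location, which COMP-GP-UCB discards.

Now replace the exact judge by a Bradley–Terry judge with utility $f$. Then $f_r=\Psi\circ f$, where
$$\Psi(y)=\mathbb E\big[(1+e^{f(X)-y})^{-1}\big].$$
The derivatives of $\Psi$ are bounded uniformly over $f\in\mathcal F$, and $\Psi'\ge c$ on $[-L,L]$. For the SE kernel, $f_r$ thus lies in a fixed Hölder ball of every order. Maximizing a sup-norm regression estimate of $f_r$ [17] gives regret $n^{-1/2+o(1)}$.

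For $d\ge5$ this is polynomially below the rate in Theorem 1. The useful noise is the kind that depends on the value gap. Flipping exact answers with a fixed probability cannot help, since the learner could simulate that.

## 4 Conclusion

Against random opponents, an exact judge exploits smoothness only up to the rate $n^{-2/d}$. A dimension-free number of direct queries supplies the missing information about scale. We have not determined $R(n,n)$ in general when $\nu>d-1$. Our results concern query complexity, and we make no claim about running time.

## A Proofs

The constants $c,C$ may change from line to line. We take $\epsilon$ below a small constant, since otherwise every point has regret $O(\epsilon)$. Because $\zeta\le\epsilon$, the true $f$ agrees with every duel. We write $\operatorname{osc}_Qg=\max_Qg-\min_Qg$.

### A.1 Standard Tools

**Nets.** Call a batch *dense* if its opponents meet every set of volume greater than $v$ of the form $\{x\in Q:P_1(x)>0,\ P_2(x)>0\}$. Here $Q\subseteq\mathcal X$ is any cube and $\deg P_i\le K$. These sets have bounded VC dimension, so a batch is dense with probability at least $1-v$ [9]. Our algorithms play polylogarithmically many batches, so all are dense with probability at least $0.99$. We work on this event.

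**Polynomials.** Let $P$ have degree at most $K$, and let $Q$ have side $\rho$. If $|P|\le1$ on a subset of $Q$ of relative volume at least $\alpha$, then $|P|\le C(K,d,\alpha)$ on $Q$. This is the Remez inequality [3]. By equivalence of norms, we also have $\|\nabla P\|\le C\rho^{-1}\operatorname{osc}_QP$ on $Q$.

**Scales.** Let $r=\epsilon^{1/\beta}$, and suppose that $S^{d-1}\le Gr/\epsilon$ for some $G\le C$. Then $\rho=Sr$ satisfies
$$\rho^\nu\le C\epsilon,\qquad \rho^\beta=S^{\beta-d}\cdot\epsilon S^d.\tag{1}$$
Indeed, $\rho^{d-1}\le Gr^d/\epsilon\le C\epsilon^{d/\beta-1}\le C\epsilon^{(d-1)/\nu}$. Since $\beta<d$, Taylor errors at distance $O(\rho)$ are $o(\epsilon S^d)$ as $S\to\infty$.

### A.2 Straightening and Calibration

**Lemma 5.** *There is $K_0=K_0(d,\nu)$ such that the following holds for each $M\ge1$ and all sufficiently large $S$. Let $g\in\mathcal F$ and $z,z'\in\mathcal X$. Put $z_t=z+t(z'-z)$ and $\sigma=\nabla g(z)\cdot(z-z')$. Suppose that*
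$$\|z'-z\|\le MSr,\qquad (Sr)^\nu\le M\epsilon,\qquad M^{-1}\le\sigma/(\epsilon S^d)\le M.$$
*Then there is a polynomial $\psi$ of degree at most $K_0$, nondecreasing on $\mathbb R$, such that:*

- *$\psi(g(z))=0$;*
- *$\psi'(y)\in[1/2,2]$ whenever $|y-g(z)|\le M\sigma$;*
- *$|\psi(g(z_t))+t\sigma|\le C_M\epsilon$ for all $t\in[0,1]$.*

*Proof.* Let $\theta=S^{\beta-d}$ and $s=-t\in[-1,0]$. By (S2), there is a polynomial $E$ of degree at most $k$ with $E(0)=0$ and
$$\frac{g(z_t)-g(z)}\sigma=s+E(s)+O(S^{-d}).$$
By (S1), $|E|=O(\theta)$ on $[-1,0]$. Hence the coefficients of $E$ are $O(\theta)$.

Define $p_0(y)=y$ and $p_{i+1}(y)=y-E(p_i(y))$. Then $p_i(0)=0$, and the coefficients of $p_i(y)-y$ are $O(\theta)$. We have
$$p_{i+1}(s+E(s))-s=E(s)-E\big(p_i(s+E(s))\big),$$
and $E'=O(\theta)$ on bounded intervals. By induction, $p_i(s+E(s))=s+O(\theta^{i+1})$.

Take $J=\lceil d/(d-\beta)\rceil$, so that $\theta^J\le S^{-d}$. Put $F=p_J'-1$, and let $H$ be the binomial series of $\sqrt{1+F}$ truncated after $F^J$. The polynomial $\phi(y)=\int_0^yH^2$ is nondecreasing, and its degree is bounded in terms of $d$ and $\nu$. On bounded intervals, $\phi'=1+O(\theta)$ and $\phi=p_J+O(\theta^{J+1})$.

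Set $\psi(y)=\sigma\phi((y-g(z))/\sigma)$. Then $\psi(g(z_t))=\sigma(s+O(S^{-d}))=-t\sigma+O(\epsilon)$. ∎

Fix $K=\max\{2,kK_0\}$.

**Lemma 6.** *Let $M\ge1$ and $\eta=M(3+LM)\epsilon$. Let $g\in\mathcal F$ agree with dense batches at $a_0,\dots,a_K$. Let $Q\subseteq\mathcal X$ be a cube of side $\rho$, and put $\omega=\operatorname{osc}_Qg$. Suppose that $\omega/\epsilon$ exceeds a constant depending on $M$, and that:*

*(a) $\rho^\nu\le M\epsilon$ and $v\omega\le M\epsilon\rho^d$;*

*(b) the sequence $\max_Qg,\ g(a_0),\dots,g(a_K),\ \min_Qg$ decreases by at least $\omega/M$ at each step;*

*(c) some nondecreasing polynomial $\psi$ of degree at most $K_0$ has $\psi'\in[1/M,M]$ on $[\min_Qg-\omega,\max_Qg+\omega]$, and $|\psi(g(a_j))-\ell_j|\le M\epsilon$ for all $j$.*

*Then:*

*(i) $\psi\circ g_{Q'}\in\mathcal P(Q')$ for every cube $Q'\subseteq\mathcal X$ of side $\rho$;*

*(ii) every $P\in\mathcal P(Q)$ satisfies $|P-\psi\circ g|\le C_M\epsilon$ on $Q$;*

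*(iii) if $g=f$ and $Q$ is a cube of Fit's partition containing $x^*$, then Fit's output has regret at most $C_M\epsilon$.*

*Proof.* (i) If $X\in Q'$ beat $a_j$, then $g_{Q'}(X)\ge g(a_j)-(2+LM)\epsilon$. Monotonicity and (c) give $\psi(g_{Q'}(X))\ge\ell_j-\eta$. The case of a loss is symmetric.

(ii) Rescale $Q$ to the unit cube and put $P_0=\psi\circ g_Q$. Then $|P_0-\psi\circ g|\le C\epsilon$ and $\|\nabla P_0\|\le C\omega$ on $Q$. The levels lie between the extreme values of $P_0$, at distance at least $c\omega$ from those values and from each other.

Let $Z$ be the union over $j$ of the following subsets of $Q$:
$$\{P_0>\ell_j+\eta,\ P<\ell_j-\eta\}\quad\text{and}\quad\{P_0<\ell_j-\eta,\ P>\ell_j+\eta\}.$$
No opponent of $a_j$ lies in these two sets, because $P$ and $P_0$ both belong to $\mathcal P(Q)$. By density and (a), $Z$ has relative volume at most $C\epsilon/\omega$.

Let $x^-$ and $x^+$ minimize and maximize $P_0$ on $Q$. For $y$ uniform in $Q$, consider the segment
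$$\gamma_y(\tau)=(1-\alpha)\big((1-\tau)x^-+\tau x^+\big)+\alpha y,\qquad\tau\in[0,1].$$
Choose the constant $\alpha>0$ so small that $p=P_0\circ\gamma_y$ starts at least $c\omega$ below every level and ends at least $c\omega$ above every level. Each point $\gamma_y(\tau)$ has density at most $\alpha^{-d}$. By Fubini's theorem and Markov's inequality, for at least half of all $y$ the set $\{\tau:\gamma_y(\tau)\in Z\}$ has length at most $\delta=C\epsilon/\omega$. Fix such a $y$.

Let $\Gamma=C\omega$ bound $|p'|$, and put $\eta'=\eta+2\Gamma\delta=O(\epsilon)$. For each $j$, there is an interval $I_j$ on which $p$ passes from $\ell_j-\eta'$ to $\ell_j+\eta'$ while staying between these values. The part of $I_j$ where $p>\ell_j+\eta$ has length at least $2\delta$, so it contains a parameter whose image is outside $Z$. At that parameter, $P-P_0\ge-\eta-\eta'$. Symmetrically, $P-P_0\le\eta+\eta'$ somewhere on $I_j$. By continuity, $|P-P_0|\le\eta+\eta'$ at some $\tau_j\in I_j$.

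The $K+1$ parameters $\tau_j$ are $c$-separated, since $|p(\tau_i)-p(\tau_j)|\ge c\omega$ for $i\ne j$. Lagrange interpolation gives $|(P-P_0)(\gamma_y(0))|\le C\epsilon$. This holds on a set of relative volume at least $\alpha^d/2$, and the Remez inequality extends the bound to $Q$.

(iii) By (i), Fit's objective at its output $\hat x$ is at most $\psi(f(\hat x)+LM\epsilon)$. By (ii), its objective at $x^*$ is at least $\psi(f^*)-C\epsilon$. Since $\psi$ is nondecreasing and $\psi'\ge1/M$ on $[f^*-\omega,f^*]$, we get $\Delta(\hat x)\le C\epsilon$. ∎

In each application below, $M$ is a fixed constant. The thresholds that make $\omega/\epsilon$ or $S$ large are chosen after $M$.

### A.3 Proof of Theorem 2

Algorithm 1 plays $O(\log(1/\epsilon))$ batches and forms $O(\log^2(1/\epsilon))$ estimates, which gives the query counts. With probability at least $0.99$, all estimates are accurate to within $\epsilon$.

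Let $Q$ be a partition cube of side $h$ containing $x^*$, and let $\omega=\operatorname{osc}_Qf\le Ch$. On $Q$ we have $\|\nabla f_Q\|\le C(\omega+\epsilon)/h$. So $Q$ contains a subcube of side $ch$ on which $\Delta\le\omega/8+C\epsilon$, and another on which $\Delta\ge7\omega/8-C\epsilon$. Both have volume above $v$, because $\epsilon/h\to0$. Therefore
$$\Delta(z^+)\le\omega/8+C\epsilon,\qquad\Delta(z^-)\ge7\omega/8-C\epsilon.$$
If $\omega=O(\epsilon)$, then $z^+$ already has regret $O(\epsilon)$.

Otherwise, consider the guess $w\in(\omega/4,\omega/2]$. Its levels satisfy
$$\frac{w}{K+1}-\epsilon\le f^*-\ell_j\le\frac{5\omega}8+C\epsilon,$$
and they lie between $f(z^-)$ and $f(z^+)$. Bisection keeps one endpoint with $f\ge\ell_j-\epsilon$ and one with $f\le\ell_j+\epsilon$. It thus ends with $|f(a_j)-\ell_j|\le(1+L)\epsilon$.

Lemma 6 applies with $\psi(y)=y$, since $v\omega\le C\epsilon h^d$. So $\mathcal L$ contains a point of regret $O(\epsilon)$. Step 3 loses at most a further $2\epsilon$. ∎

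### A.4 Proof of the Upper Bound in Theorem 1

Let $q(x)$ be the probability that $x$ loses a duel. It is a nonincreasing function of $f_c(x)$.

**Number of duels.** Let $V$ be the volume of $\{q\le u\}$. A random point of this set loses to another one with probability $1/2$. Hence $V^2/2\le uV$, so $V\le2u$. It follows that
$$\mathbb E\sum_ys_y\le N\,\mathbb E\min\{N,1/q(X)\}\le CN\log N.$$
With a large enough constant, Step 2 aborts with probability at most $0.01$. The list has $O(\log^3(1/\epsilon))$ points, so the total number of duels is $O(\epsilon^{-d/\beta}\log^5(1/\epsilon))$.

**The list contains a good point.** Let $G=\|\nabla f(x^*)\|_1$, and let $y^*$ be a grid point nearest to $x^*$. A partial derivative at $x^*$ can be nonzero only if that coordinate is $0$ or $1$, and then it points outward. Hence
$$\nabla f(x^*)\cdot(y^*-x^*)=0,\qquad\nabla f(x^*)\cdot(o-x^*)=-G/2.$$
By (S1), $\Delta(y^*)\le C\epsilon$, and $\Delta\le C(Gr+\epsilon)$ on $\Pi_{y^*}$.

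Fix a large constant $C_1$. Step 1 suffices in two cases.

- If $Gr\le C_1\epsilon$, its output has regret $O(\epsilon)$, because its batch meets $\Pi_{y^*}$.
- If $q(y^*)\ge1/(100AN)$, then with probability at least $1-e^{-5}$ some opponent has $f_c(X)\ge f_c(y^*)$. The output again has regret $O(\epsilon)$.

Assume that neither case holds. Each of the following events then has probability at least $0.99$.

- The point $y^*$ never loses, since it plays at most $AN$ duels.
- Every $y$ that never loses has $q(y)<1/(200s_y)$. Indeed, each $y$ violates this with probability at most $e^{-A/200}\le r^{d+1}$.
- Either $s_{y^*}=N$ or $q(\xi_{y^*})\ge1/(100s_{y^*})$. Failure requires a loss within the first $1/(100q(\xi_{y^*}))$ duels.

Take the dyadic $s$ with $s\le s_{y^*}<2s$. Then $y^*\in U_s$, and every $y\in U_s$ has $q(y)<1/(200s)$. This is smaller than $\operatorname{vol}(\Pi_{y^*})$ if $s_{y^*}=N$, and smaller than $q(\xi_{y^*})$ otherwise. In either case $f_c(y)\ge f_c(x)$ for some $x\in\Pi_{y^*}$. Thus
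$$\Delta(y)\le C(Gr+\epsilon)\quad\text{for all }y\in U_s.\tag{2}$$

Let $S$ be dyadic with $S^{d-1}\le Gr/\epsilon<(2S)^{d-1}$, and put $\rho=Sr$. Below, $o(1)$ refers to $S\to\infty$, so it can be made small by the choice of $C_1$. Let $Q$ be a partition cube of side $\rho$ containing $x^*$. By (1) and (S1),
$$\omega:=\operatorname{osc}_Qf=(1+o(1))G\rho\asymp\epsilon S^d,\qquad \Delta=(\tfrac12+o(1))\,\omega\ \text{ on }T_\rho\Pi_{y^*}.$$

The set $T_\rho\Pi_{y^*}$ contains a cube of volume above $v$. So the iteration $(s,\rho)$ of Step 3 has $\Delta(z'')\ge(\frac12-o(1))\omega$, while $\Delta(z)=o(\omega)$ by (2). Also $\|z''-z\|\le C\rho$. By (S1),
$$\omega/4\le\nabla f(z)\cdot(z-z'')\le C\rho.$$
Hence some dyadic $\mu\le1$ gives $\sigma:=\mu\nabla f(z)\cdot(z-z'')\in[\omega/4,\omega/2)$. This $\mu$ is at least $cG\ge c\epsilon/r\ge\epsilon$, so the algorithm tries it.

We check the hypotheses of Lemma 6 for this iteration.

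- Condition (a) follows from (1) and $v\omega\le Cr^d\epsilon S^d=C\epsilon\rho^d$.
- Condition (b) holds because $\Delta(a_j)=t_j\sigma+o(\omega)$.
- For (c), apply Lemma 5 with $z'=z+\mu(z''-z)$, and multiply the resulting polynomial by $\epsilon S^d/\sigma\asymp1$.

By Lemma 6(iii), $\mathcal L$ contains a point $b^*$ with $\Delta(b^*)\le C\epsilon$.

**Selecting from the list.** We use the following lemma, proved in Appendix A.5.

**Lemma 7.** *If $D/\epsilon$ is a sufficiently large constant, then $a\to b$ or $b\to a$ for all distinct $a,b\in\mathcal L$.*

Every tournament has a vertex that reaches all others in at most two steps [13]. So the output $\hat x$ exists. Since $a\to a$ always holds, we have $\hat x\to a\to b^*$ for some $a\in\mathcal L$.

Take $D\ge\Delta(b^*)$. Because $f\in\mathcal V$, the second arrow gives $\Delta(a)<2D$, and then the first gives $\Delta(\hat x)<3D$. The total failure probability is below $1/4$.

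Solving $n=\tilde O(\epsilon^{-d/\beta})$ with $\epsilon\ge\zeta$ gives the Matérn bound. For the SE kernel with $d\ge3$, use $\nu=4$, for which $\beta=2$. ∎

### A.5 Proof of Lemma 7

Suppose that neither arrow holds. Then there are $g,g'\in\mathcal V$ with
$$g(a)-g(b)\ge D,\quad g\le g(a)+2D,\qquad g'(b)-g'(a)\ge D,\quad g'\le g'(b)+2D.$$
The set $\mathcal V$ is convex and contains $0$. We may therefore scale $g$ and $g'$ down until both differences equal $D$. Every convex combination $\bar g$ of $g$ and $g'$ then satisfies
$$\bar g\le\min\{\bar g(a),\bar g(b)\}+3D\quad\text{on }\mathcal X.\tag{3}$$

Put $u=(g+g')/2$ and $w=(g-g')/2$, both of which lie in $\mathcal F$. Then $u(a)=u(b)$ and $w(a)-w(b)=D$. Since $u+w$ and $u-w$ both agree with each Step 4 duel, any anchor $p$ and opponent $X$ of such a duel satisfy
$$|w(X)-w(p)|\le|u(X)-u(p)|+2\epsilon.\tag{4}$$
No constant below depends on $D/\epsilon$.

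**Step 1: $u$ is steep at both points.** Let $x,p\in\{a,b\}$ and $G_x=\|\nabla u(x)\|_1$. Take a cube of side $r$ in $\mathcal X$ containing $x$. Let $W$ be the first-order Taylor polynomial of $w$ at $x$.

By (4) and (S1), every opponent $X$ of $p$ in this cube has $|W(X)-w(p)|\le C(G_xr+\epsilon)$. By density, this inequality fails on at most an $8^{-d}$ fraction of the cube. By the Remez inequality, it holds on the whole cube with a larger constant.

Taking $p\ne x$ shows that both $D$ and $r\|\nabla w(x)\|_1$ are at most $C(G_xr+\epsilon)$. For large $D/\epsilon$, we conclude that
$$G_xr\ge cD,\qquad\|\nabla w(x)\|_1\le C_2G_x\qquad(x=a,b),\tag{5}$$
for a constant $C_2\ge1$.

**Step 2: choosing anchors.** By symmetry, assume $G_b\le G_a$. Define $S$ by $S^{d-1}=G_br/\epsilon$, and put $\rho=Sr$ and $\omega_0=G_b\rho=\epsilon S^d$. By (5), $S\to\infty$ as $D/\epsilon\to\infty$, and $D\le C\omega_0/S=o(\omega_0)$.

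Choose a signed coordinate vector $e$ with $-\partial_eu(a)\ge G_a/d$. Choose a dyadic $\mu$ with
$$\sigma:=-\mu\,\partial_eu(a)\in[\omega_0/8,\omega_0/4).$$
Then $\epsilon\le\mu\le d\rho/4\le1/2$.

The point $a+\mu e$ lies in $\mathcal X$. Otherwise $a-\mu e$ would lie in $\mathcal X$, and $u(a-\mu e)-u(a)=\sigma-o(\omega_0)>3D$ would contradict (3). So Step 4 of the algorithm played a batch at each $a_j=a+t_j\mu e$.

**Step 3: calibrating twice.** Let $\lambda=1/(8dC_2)$ and $g_\pm=u\pm\lambda w\in\mathcal V$. By (5),
$$\sigma_\pm:=-\mu\,\partial_eg_\pm(a)\in[7\sigma/8,9\sigma/8].$$
Let $Q\subseteq\mathcal X$ be a cube of side $\rho$ containing $b$. By (1), (3), (5) and (S1),
$$\operatorname{osc}_Qg_\pm\in[\tfrac34\omega_0,\tfrac54\omega_0],\qquad\max_Qg_\pm=g_\pm(a)+o(\omega_0),$$
$$g_\pm(a_j)=g_\pm(a)-t_j\sigma_\pm+o(\omega_0).$$
Conditions (a) and (b) of Lemma 6 therefore hold for both functions.

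Apply Lemma 5 to $g_\pm$ on the segment $[a,a+\mu e]$, and multiply the resulting polynomials by $\sigma/\sigma_\pm$. This gives polynomials $\psi_\pm$ with $\psi_\pm(g_\pm(a))=0$ that satisfy condition (c) for the *same* levels $\ell_j=-t_j\sigma$.

By Lemma 6(i), $\psi_-\circ(g_-)_Q\in\mathcal P(Q)$. By Lemma 6(ii), this polynomial is within $C\epsilon$ of both $\psi_+\circ g_+$ and $\psi_-\circ g_-$ on $Q$. In particular,
$$|\psi_+(g_+(b))-\psi_-(g_-(b))|\le C\epsilon.$$
But $g_\pm(b)-g_\pm(a)=\mp\lambda D$, so the left side is at least $c\lambda D$. This is a contradiction when $D/\epsilon$ is large. ∎

### A.6 Proof of Theorem 3 and the Lower Bound in Theorem 1

**Part (a).** Write the SE kernel as $\kappa(x,y)=e^{-\|x-y\|^2/\vartheta}$, and take $\vartheta=1$ in the Matérn case. With $\mathbf 1=(1,\dots,1)$, define
$$u(x)=\|x+\mathbf 1\|^2-d,\qquad F_s(u)=(\vartheta+u-s)e^{-u/\vartheta},\qquad f_s=\alpha F_s\circ u.$$
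On $\mathcal X$ we have $u(x)\ge2\|x\|_1$. We use $s\in\{0,t\}$, with
$$t=cn^{-1/d},\qquad\alpha=c\min\{1,1/(t\sqrt m)\}.$$

Each $f_s$ is a linear combination of the Gaussian centered at $-\mathbf 1$ and its Laplacian, with coefficients $O(\alpha)$. Both of these lie in the SE space and in every Matérn space. So $f_s\in\mathcal F$ for small $c$.

We have $F_s'(u)=-(u-s)e^{-u/\vartheta}/\vartheta$. Thus $F_s$ peaks at $s$, and $F_t(3t)<F_t(0)$ for small $t$. Whenever the opponent has $u(X)>3t$, the point with smaller $u$ wins under both functions. Some opponent has $u(X)\le3t$ with probability at most $n(3t/2)^d\le0.1$. Replacing the judge by one with utility $-u$ therefore changes each law of the transcript by at most $0.1$ in total variation.

With that common judge, the KL divergence between the two laws is at most
$$m\|f_0-f_t\|_\infty^2/2\le m\alpha^2t^2/2.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. The original laws are thus within $0.3$ of each other.

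An output with $u(\hat x)\ge t/2$ has regret at least $c\alpha t^2$ under $f_0$. Any other output has regret at least $c\alpha t^2$ under $f_t$. One of these errors has probability at least $0.35$, which proves (a).

For Remark 3, use $u(x)=\|x-o\|^2$ instead. Then $\{u\le3t\}$ has volume $O(t^{d/2})$, so we may take $t=cn^{-2/d}$.

**Part (b).** Let $\phi$ be smooth and supported in the unit ball, with $0\le\phi\le\phi(0)=1$. Put
$$h=c\min\{n^{-1/(\nu+d-1)},m^{-1/(2\nu+d-1)}\}.$$
Choose $J\asymp h^{1-d}$ disjoint balls $B_j$ of radius $h$, centered at points $z_j$ of the face $\{x_1=0\}$. Set
$$f_0(x)=-c_0x_1,\qquad f_j(x)=f_0(x)+c_0h^\nu\phi\big((x-z_j)/h\big).$$
Since $\|\phi(\cdot/h)\|_{H^{\nu+d/2}}\le Ch^{-\nu}$, all these functions lie in $\mathcal F$ for small $c_0$. Under $f_j$, every point outside $B_j$ has regret at least $c_0h^\nu$.

Call a duel $(x,X)$ *$j$-critical* if $|x_1-X_1|\le h^\nu$ and at least one of its points lies in $B_j$. Every other duel has the same outcome under $f_0$ and $f_j$. The first condition has conditional probability at most $2h^\nu$, and a duel is critical for at most two indices.

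Let $m_j$ be the number of direct queries in $B_j$. Under $f_0$,
$$\frac1J\sum_j\Big(\Pr[\text{some duel is $j$-critical}]+\Pr[\hat x\in B_j]+c_0^2h^{2\nu}\,\mathbb Em_j\Big)\le\frac{4nh^\nu+1+mc_0^2h^{2\nu}}J\le\frac1{50}$$
for small $c$. Fix an index $j$ whose summand is at most $1/50$.

Consider the event that no duel is $j$-critical and $\hat x\notin B_j$. Under $f_0$ it has probability at least $0.98$. Answering the direct queries by $f_j$ instead changes this by at most $0.1$, by Pinsker's inequality. Answering the duels by $f_j$ as well leaves the probability unchanged. So under $f_j$, the regret is at least $c_0h^\nu$ with probability at least $0.88$, which proves (b).

**The lower bound in Theorem 1.** Parts (a) and (b) with $m=0$ give the terms in $n$. For the bias term, take $f_c\equiv0$ and $f=\pm c\zeta g$, for a fixed nonconstant $g\in\mathcal F$. The duels have the same law under both signs. The two regrets of any point sum to $c\zeta\operatorname{osc}_{\mathcal X}g$. Under one of the signs, the regret is therefore $\Omega(\zeta)$ with probability at least $1/2$. ∎
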